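\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\err{\mathrm{Err}}
\def\errhat{\widehat{\mathrm{Err}}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tr{\mathrm{tr}}
\def\avg{\mathop{\mathrm{avg}}\nolimits}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}

\title{Prediction error: can any estimator tell a lucky fit from an unlucky one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction error of a fitted model differs from the average error of the algorithm that produced it. Bates, Hastie and Tibshirani showed that, for ordinary least squares, cross-validation and other linearly invariant estimates fail to track this gap. We show that the data do not contain the information needed to estimate it. In the Gaussian linear model with $p$ proportional to $n$, take any Lipschitz fitting algorithm that uses the sufficient statistics and whose error obeys a joint central limit theorem. In every neighborhood of the model, however small, there is a prior under which the gap is, to any desired accuracy, independent of the entire data set. Hence no estimator of the gap improves uniformly on zero, and no rule guesses its sign uniformly better than a coin. We verify the hypotheses for separable convex penalties, including ridge regression, the elastic net and, for $p<n$, the lasso. This requires a central limit theorem for their prediction error, which we prove. The impossibility disappears if the covariance of the features is known exactly.
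\end{abstract}

\section{Introduction}

Two error rates are attached to a fitted model. One is its own prediction error, $\err_{XY}$. The other is $\err$, the average of that error over training sets. Their difference records whether the training set was a lucky or an unlucky draw. \citet{BHT} proved that, for ordinary least squares (OLS) in the Gaussian linear model, cross-validation (CV) is asymptotically uncorrelated with $\err_{XY}$. Their argument covers the estimates that are unchanged when a linear function of the features is added to the response. For ridge regression they observed a small correlation in simulations, and they asked how regularization changes the picture.

There are two ways to read their result. It may be a defect of the usual estimates, or a peculiarity of OLS, in which case one should look for a better method. Or the training data may be unable to reveal their own luck, whatever is done with them. We prove the second reading, for all estimators and a wide class of fitting algorithms.

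\subsection{A simple illustration}\label{sec:illustration}

The first reading is plausible, because invariance is a real restriction. Consider OLS with independent standard normal features and $p=n/2$. Let $s_1,\dots,s_p$ be the eigenvalues of $X^\top X/n$, and let $b_1,\dots,b_p$ be the coordinates of the OLS coefficient vector in the corresponding eigenbasis. Let $(c_j)$ be the residual vector from regressing $(s_j^{-2})$ on $(1)$ and $(s_j^{-1})$, and put
\begin{equation}\label{eq:tracker}
\hat D=\sum_{j=1}^p c_jb_j^2 .
\end{equation}
This statistic has mean zero for all regression coefficients and noise levels. For bounded signal strength, its correlation with $\err_{XY}$ stays away from zero (Proposition~\ref{prop:known}). A small multiple of it therefore explains a fixed share of the variance of $\err_{XY}-\err$.

The construction uses exact knowledge of the feature covariance. If that covariance is slightly different, $\hat D$ acquires a mean, and a large value may reflect either the sample or the population. One might hope to correct for this, or to find a better statistic. Our main theorem shows that no such repair exists.

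\subsection{Related work}

The weak relationship between CV and $\err_{XY}$ was noted by \citet{Zhang} and \citet{ESL}. The closest result to ours is that of \citet{BHT}, described above. A related phenomenon in bandwidth selection was analyzed by \citet{HJ}. In the theory of loss estimation, \citet{Johnstone} showed that non-invariant corrections can improve on the unbiased estimate of loss; see \citet{FW} for a survey. The statistic \eqref{eq:tracker} is a correction in that spirit.

Recent work describes particular estimates when $p$ is proportional to $n$. \citet{BZ} compute the mean squared error of Stein's unbiased risk estimate. \citet{Zou} bound the bias and variance of CV for smooth regularized estimators. \citet{Pintelas} computes the variance of the CV error and proves its asymptotic normality for ridge regression, and \citet{Park} give intervals for the realized error of logistic regression. These results concern the accuracy of given estimates, whereas we ask whether any statistic separates $\err_{XY}$ from $\err$. \citet{LB} prove that $\err$ is hard to test when the algorithm is a black box and the distribution is arbitrary. Here the analyst knows the algorithm, knows that the Gaussian linear model holds, and nearly knows its parameters.

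In fixed dimension, a nearly flat prior on a neighborhood of radius of order $n^{-1/2}$ makes the error of an efficient estimator nearly independent of the data. This underlies the classical minimax bound \citep{Hajek}, and our last step uses the same device. The classical argument needs statistics that are asymptotically linear, and $\err_{XY}$ generally is not when $p$ is proportional to $n$. We find the direction in which to flatten the prior by inverting a conditional expectation with the iteration of \citet{Landweber}. \citet{Koltchinskii} uses a similar series of Wishart operators for bias reduction when $p=o(n)$.

The first-order limit of the prediction error of the lasso is well understood \citep{BM,CMW}. A central limit theorem is known for minimum-norm least squares \citep{LXW}. We are not aware of one for the prediction error under nonsmooth penalties. Our proof adapts the method of \citet{Chatterjee}, together with leave-one-feature-out arguments like those of \citet{ElKaroui}.

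\subsection{Our contribution}

There are two main results. Theorem~\ref{thm:main} constructs, in any neighborhood of a given model, a prior under which $\err_{XY}-\err$ is nearly independent of the data. It follows that the gap cannot be estimated, that its sign cannot be guessed, and that no root-$n$ accurate estimate has uniformly larger covariance with $\err_{XY}$ than another (Corollary~\ref{cor:main}). For OLS, this gives a minimax form of the conclusion of \citet{BHT} without the invariance assumption (Corollary~\ref{cor:ols}).

Theorem~\ref{thm:penalty} shows that the hypotheses hold for least squares with a separable convex penalty, with no smoothness condition on the penalty. In particular, the prediction error of these estimators is asymptotically normal, with variance of exact order $1/n$.

\section{Setting and notation}

We observe $n$ independent pairs with
\[
x_i\sim N(0,\Sigma),\qquad y_i=x_i^\top\theta+\sigma\epsilon_i,\qquad \epsilon_i\sim N(0,1)\text{ independent of }x_i,
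\]
where $x_i\in\R^p$ and $p/n\to\gamma\in(0,\infty)$. The parameters $(\theta,\Sigma,\sigma)$ are in one-to-one correspondence with the covariance matrix $\Omega$ of $(x_i,y_i)$. A fitting algorithm returns $\hat\theta\in\R^p$. Except in Remark~\ref{rem:noninv}, we assume that it depends on the data through $(X^\top X,X^\top Y,Y^\top Y)$, as penalized least squares does. Define
\[
\err_{XY}=\sigma^2+(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta),\qquad
\err=\E_\Omega[\err_{XY}],\qquad \Delta=\err_{XY}-\err .
\]
We call $\Delta$ the \emph{gap}.

For each $n$, fix a reference model $\Omega_0$ with parameters $(\theta_0,\Sigma_0,\sigma_0)$, and let
\[
\cN_\delta=\{\Omega:(1-\delta)\Omega_0\preceq\Omega\preceq(1+\delta)\Omega_0\}.
\]
An analyst who knows that $\Omega\in\cN_\delta$ knows the risk of every linear predictor to within a factor $1\pm\delta$. Estimators may be randomized, and may depend on $\Omega_0$, $\delta$ and the algorithm.

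It is convenient to standardize by the reference model. With $m=p+1$, put
\[
Z=\big[X\Sigma_0^{-1/2},\ (Y-X\theta_0)/\sigma_0\big]\in\R^{n\times m},\qquad
a(Z)=\big(\Sigma_0^{1/2}(\theta_0-\hat\theta),\ \sigma_0\big)\in\R^m .
\]
From now on $\Omega$ denotes the covariance of a row of $Z$. Then $\Omega_0=I$ and $\err_{XY}=a^\top\Omega a$. Our assumption on the algorithm says that $a(OZ)=a(Z)$ for every orthogonal $O$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The constants $c,C>0$ do not depend on $n$. A sequence of random vectors is \emph{asymptotically normal} if, after centering by constants, every subsequence has a further subsequence with a Gaussian limit, possibly degenerate.

Let $\cG$ be the set of $Z$ for which the $\min(n,m)$ singular values of $Z/\sqrt n$ lie between $|1-\sqrt\gamma|/2$ and $2(1+\sqrt\gamma)$. By the standard bounds for Gaussian matrices, $\cG$ has probability at least $1-e^{-cn}$ for large $n$, uniformly over $\cN_{1/4}$. We will often use the Gaussian Poincar\'e inequality, $\var f\le\E|\nabla f|^2$, and the sub-Gaussian concentration of Lipschitz functions.

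\section{What can the data say about the gap?}

\subsection{Independence from the data}

Our condition on the algorithm involves fits to several correlated data sets. Let $W$ be an infinite array with independent $N(0,I_m)$ rows, and fix $\delta_0\in(0,1/4]$. Call a deterministic matrix $M$, with $n$ rows and finitely many nonzero columns, \emph{admissible} if $\|MM^\top-I\|\le\delta_0$. When $MM^\top=I$, the matrix $MW$ is an ordinary sample from the reference model. Overlapping subsamples of $W$ are an example.

\begin{definition}[Regular algorithm]\label{def:regular}
An algorithm is \emph{regular} at $\Omega_0$ if the following hold for some constants $K$ and $\delta_0$.
\begin{itemize}
\item[(R1)] For $Z,Z'\in\cG$ we have $|a(Z)|\le K$ and $|a(Z)-a(Z')|\le K\|Z-Z'\|_F/\sqrt n$. Also $\E_\Omega|a|^8\le n^K$ on $\cN_{\delta_0}$, for large $n$.
\item[(R2)] For every fixed $k$ and all admissible sequences $M_1,\dots,M_k$, the vector $(\sqrt n\,|a(M_lW)|^2)_{l\le k}$ is asymptotically normal.
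\end{itemize}
It is \emph{nondegenerate} if, for $k=1$, every limit in (R2) has positive variance.
\end{definition}

Condition (R1) says that the fit is Lipschitz on typical data, and (R2) is a central limit theorem for its prediction error. Section~\ref{sec:examples} verifies both for penalized least squares.

\begin{theorem}\label{thm:main}
Let the algorithm be regular at $\Omega_0$, and fix $\delta,\eta>0$. For all large $n$ there are a prior $\pi_n$ on $\cN_\delta$ and a number $v_n\ge0$ with the following property. Draw $\Omega\sim\pi_n$, and then draw $(X,Y)$ from the model $\Omega$. On an extension of the probability space there is a variable $G\sim N(0,v_n)$ such that
\[
G\text{ is independent of }(X,Y)\qquad\text{and}\qquad \|\sqrt n\,\Delta-G\|_2\le\eta .
\]
If the algorithm is nondegenerate, one can take $v_n\ge c$, where $c>0$ does not depend on $\delta$ or $\eta$.
\end{theorem}

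The prior does not depend on any estimator, so it constrains all of them at once. Call an estimate $\errhat$ \emph{root-$n$ accurate} if $\sup_{\Omega\in\cN_\delta}\E_\Omega(\errhat-\err)^2=O(1/n)$.

\begin{corollary}\label{cor:main}
Let the algorithm be regular at $\Omega_0$, and let $0<\delta\le\delta_0$.
\begin{itemize}
\item[(a)] No estimator $\hat\Delta$ of the gap improves uniformly on zero:
\[
\liminf_{n\to\infty}\ \sup_{\Omega\in\cN_\delta}\ n\big\{\E_\Omega(\hat\Delta-\Delta)^2-\E_\Omega\Delta^2\big\}\ge0 .
\]
\item[(b)] If the algorithm is nondegenerate, every guess $\hat s\in\{-1,1\}$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\Omega\in\cN_\delta}\ \P_\Omega\big(\hat s=\operatorname{sign}\Delta\big)\le1/2 .
\]
\item[(c)] Any two root-$n$ accurate estimates satisfy
\[
\limsup_{n\to\infty}\ \inf_{\Omega\in\cN_\delta}\ n\big\{\cov_\Omega(\errhat_1,\err_{XY})-\cov_\Omega(\errhat_2,\err_{XY})\big\}\le0 .
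\]
\end{itemize}
\end{corollary}

This clarifies the role of regularization. A penalty may create a correlation between CV and $\err_{XY}$. By (a) and (b), that correlation cannot be converted into knowledge of the gap. By (c), whenever CV is root-$n$ accurate, no other accurate estimate has a uniformly larger covariance. For every estimate,
\begin{equation}\label{eq:identity}
\E(\errhat-\err_{XY})^2-\E(\errhat-\err)^2=\var(\err_{XY})-2\,\cov(\errhat,\err_{XY}).
\end{equation}
Thus the choice of estimate cannot uniformly shift the balance between the two targets. For OLS the balance favors $\err$.

\begin{corollary}\label{cor:ols}
Consider OLS with $\gamma<1$, $\sigma_0=1$, arbitrary $\theta_0$ and $\Sigma_0$, and $0<\delta\le1/4$. For every root-$n$ accurate estimate there are $\Omega_n\in\cN_\delta$ at which $n\,\cov(\errhat,\err_{XY})\le o(1)$ and
\[
\liminf_{n\to\infty}\ n\big\{\E(\errhat-\err_{XY})^2-\E(\errhat-\err)^2\big\}>0 .
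\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

We start from a Wishart prior, under which the sample behaves like one block of a larger Gaussian array. We then find a function $F$ of the population whose posterior mean reproduces the fluctuation of the prediction error. Flattening the prior along $F$ makes a lucky sample indistinguishable from a favorable population. The two lemmas used here, and all other results, are proved in Appendix~\ref{app:proofs}.

\paragraph{Reduction to a statistic.}
Extend $a$ from $\cG$ to all matrices by Kirszbraun's theorem, project onto the ball of radius $K$, and average over $Z\mapsto OZ$. The resulting map $\bar a$ is invariant, bounded by $K$, $K/\sqrt n$-Lipschitz, and equal to $a$ on $\cG$. By the moment bound in (R1), replacing $a$ with $\bar a$ changes $\sqrt n\,\err_{XY}$ by $o(1)$ in $L^2$, uniformly over $\cN_{\delta_0}$. Put
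\[
r(Z)=\sqrt n\,|\bar a(Z)|^2 .
\]
This function is $2K^2$-Lipschitz. For $\Omega\in\cN_\delta$, the function $\sqrt n\,\bar a^\top(\Omega-I)\bar a$ is $2K^2\delta$-Lipschitz. The Poincar\'e inequality gives, uniformly over $\Omega\in\cN_\delta$,
\begin{equation}\label{eq:reduce}
\|\sqrt n\,\Delta-(r(Z)-\E_\Omega r)\|_2\le C\delta+o(1).
\end{equation}
Shrinking $\delta$ strengthens the theorem, so we assume $\delta\le\delta_0$ and $C\delta\le\eta$.

\paragraph{A Wishart prior.}
Let $L\ge2$ be a large fixed integer and $N=Ln$. Let $B$ consist of the first $N$ rows of $W$, divided into blocks $B_1,\dots,B_L$ of $n$ rows. Let $\Gamma$ be an independent $n\times N$ standard Gaussian matrix. Set
\[
\Omega=B^\top B/N,\qquad T=(\Gamma\Gamma^\top/N)^{1/2},\qquad Z=TB_1 .
\]
Given $\Omega$, the rows of $Z$ are independent $N(0,\Omega)$. Indeed, this is true of $\Gamma B/\sqrt N$. We can write $\Gamma/\sqrt N=TV$, where $V$ has Haar distributed orthonormal rows and is independent of $T$. Rotational invariance then shows that $(T,VB,B^\top B)$ has the law of $(T,B_1,B^\top B)$.

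For large $L$, the events $\Omega\in\cN_\delta$ and $\|T^2-I\|\le\delta_0$ fail with exponentially small probability. We will prove independence from $(B_1,T)$, which determines the data.

Let $\tilde r(B_1)=\E[r(TB_1)\mid B_1]$ and $g=\tilde r-\E\tilde r$. The function $g$ is $C$-Lipschitz. It is invariant under $B_1\mapsto OB_1$, because $O^\top TO$ has the law of $T$. The map $\Gamma\mapsto(\Gamma\Gamma^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm \citep{AY}. Applying the Poincar\'e inequality in $\Gamma$ gives
\begin{equation}\label{eq:T}
\E\big[(r(Z)-\tilde r(B_1))^2\mid B\big]\le C\|B_1\|^2/N .
\end{equation}
The right side is at most $C/L$ outside an event of exponentially small probability. Finally,
\begin{equation}\label{eq:split}
r(Z)-\E_\Omega r=\big(r(Z)-\tilde r(B_1)\big)+H,\qquad H=g-\E[g\mid\Omega].
\end{equation}
None of the constants $C$ depends on $L$. Fix $L$ so large that each term $C/\sqrt L$ in this proof is at most $\eta$.

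\paragraph{The direction to flatten.}
For functions $U$ of $B_1$, define $\cK U=\E[\E[U\mid\Omega]\mid B_1]$.

\begin{lemma}\label{lem:operator}
\textup{(a)} If $F(\Omega)$ and $U(B_1)$ are centered, then $\|\E[F\mid B_1]\|_2\le\|F\|_2/\sqrt L$ and $\|\E[U\mid\Omega]\|_2\le\|U\|_2/\sqrt L$.
\textup{(b)} We have $\lim_{\ell\to\infty}\limsup_{n\to\infty}\|(I-\cK)^\ell g\|_2=0$.
\end{lemma}

Let $\cH$ be the smallest linear space of sequences of functions of $W$ that contains $g$ and is closed under two operations. The first is conditioning on $B_1$. The second is averaging over any distribution of orthogonal transformations of finitely many rows of $W$. Conditioning a function of $B$ on $\Omega$ is an operation of the second kind, since $B^\top B$ is a maximal invariant under $B\mapsto OB$.

\begin{lemma}\label{lem:gauss}
Every finite family in $\cH$ is centered and asymptotically normal, and has bounded moments of all orders.
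\end{lemma}

Choose $\ell$ so that the limit superior in Lemma~\ref{lem:operator}(b) is less than $\eta$, and put
\[
F=\E\Big[\sum_{j<\ell}(I-\cK)^jg\ \Big|\ \Omega\Big],\qquad
U=\E[F\mid B_1]=g-(I-\cK)^\ell g .
\]
Then $F$, $U$ and $H$ belong to $\cH$. It suffices to prove the conclusion along a further subsequence of an arbitrary subsequence. We may therefore assume that their covariance matrix converges. Write $\var U\to b$ and $\var F\to s^2$. Then $b\le C$, and $s^2\ge Lb$ by Lemma~\ref{lem:operator}(a).

If $b=0$, then $\|H\|_2\le\eta+o(1)$. In this case the Wishart prior restricted to $\cN_\delta$, with $G=0$, gives error at most $3\eta+o(1)$. So suppose $b>0$, and define
\[
\tau=(b/s^2)F,\qquad \xi=U-\tau,\qquad v=b-b^2/s^2\ge b/2 .
\]
We have $\cov(U,F)=\var U$ and $\cov(H,F)=0$. By Lemma~\ref{lem:gauss}, the pair $(\xi,H)$ is independent of $\tau$ in the limit, and $\xi$ converges in law to $N(0,v)$. Moreover, for large $n$,
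\begin{equation}\label{eq:Hxi}
\|H-\xi\|_2\le\|g-U\|_2+\|\E[g\mid\Omega]\|_2+\|\tau\|_2\le\eta+2C/\sqrt L\le3\eta .
\end{equation}

We also need the conditional law of $F$ given $B_1$. Let $F'$ be obtained from $F$ by replacing $B_2,\dots,B_L$ with fresh rows of $W$. Then $F'\in\cH$, and $F-U$ and $F'-U$ are uncorrelated. They are therefore independent $N(0,s^2-b)$ variables in the limit. They are also conditionally i.i.d.\ given $B_1$, so expanding the square gives
\begin{equation}\label{eq:cond}
\E\Big|\E\big[e^{it(F-U)}\mid B_1\big]-e^{-t^2(s^2-b)/2}\Big|^2\to0\qquad\text{for every }t .
\end{equation}
Thus the conditional law of $F-U$ given $(B_1,T)$ converges weakly, in probability, to $N(0,s^2-b)$.

\paragraph{Flattening the prior.}
Let $\lambda_R$ be the triangular density on $[-R,R]$. Let $\varphi$ be its ratio to the density of $N(0,b^2/s^2)$, the limit law of $\tau$. The function $\varphi$ is bounded and continuous. Reweight the joint law by
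\[
\varphi(\tau)\,1\{\Omega\in\cN_\delta\},
\]
whose expectation tends to one. Call the normalized result $\P^*$, and let $\pi_n$ be the law of $\Omega$ under $\P^*$. The weight is a function of $\Omega$, so the conditional law of the data given $\Omega$ is unchanged.

The bound \eqref{eq:reduce} holds under $\P^*$ because it is uniform in $\Omega$. By \eqref{eq:T} and the boundedness of $\varphi$, the first term in \eqref{eq:split} has norm at most $\eta+o(1)$ under $\P^*$. Since $(\xi,H)$ is independent of $\tau$ in the limit and has bounded moments, its limiting moments are unchanged by the reweighting. Hence \eqref{eq:Hxi} persists, and
\begin{equation}\label{eq:almost}
\|\sqrt n\,\Delta-\xi\|_{L^2(\P^*)}\le5\eta+o(1),\qquad \E^*\xi^4\to3v^2 .
\end{equation}
The limiting bounds here do not depend on $R$.

Let $\nu_n$ be the conditional law of $\xi$ given $(B_1,T)$ under $\P^*$, and let $d$ be the bounded Lipschitz distance. Before normalization, $\nu_n$ is the finite measure
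\[
\mu_n(\cdot)=\E[\varphi(\tau)1\{\xi\in\cdot\}\mid B_1],
\]
up to a negligible contribution from $\Omega\notin\cN_\delta$. Therefore
\[
\E^*d(\nu_n,N(0,v))=\E\,d\big(\mu_n,\ \mu_n(\R)N(0,v)\big)+o(1).
\]
The integrand on the right is a bounded continuous function of $U$ and of the conditional law of $F-U$. By \eqref{eq:cond}, its expectation converges to the corresponding value in the limit model.

In the reweighted limit model, $(\xi,U)$ has density $\phi_v(x)\lambda_R(u-x)$, where $\phi_v$ is the $N(0,v)$ density. Its $L^1$ distance from the product $\phi_v(x)\lambda_R(u)$ is at most $\sqrt v\int|\lambda_R'|=2\sqrt v/R$. It follows that
\[
\limsup_n\E^*d(\nu_n,N(0,v))\le C/R .
\]

Together with the fourth moment bound in \eqref{eq:almost}, this makes the expected squared $L^2$-Wasserstein distance between $\nu_n$ and $N(0,v)$ less than $\eta^2$, for $R$ and then $n$ large. Construct $G$ by the quantile coupling, conditionally on $(B_1,T)$. Its conditional law is $N(0,v)$, so it is independent of the data, and $\|\xi-G\|_{L^2(\P^*)}\le\eta$. This proves the first claim with $7\eta$ in place of $\eta$.

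If the algorithm is nondegenerate, then $\var\,r(MW)\ge c$ for large $n$, uniformly over admissible $M$. Otherwise a sequence of matrices $M$ would give a degenerate limit. Conditioning on $T$ and using \eqref{eq:T}, we obtain $\var\,g\ge c-C/L-o(1)$. Since $\|g-U\|_2\le\eta$ and $v\ge b/2$, the last claim follows once $\eta$ is small, which we may assume. \qed

\subsection{When the gap can be seen}

The neighborhood $\cN_\delta$ allows $\Sigma$ to vary, and the theorem needs this.

\begin{proposition}\label{prop:known}
Consider OLS with $\gamma<1$ and $\Sigma=I$. Uniformly over $|\theta|\le C$ and $c\le\sigma\le C$, the statistic \eqref{eq:tracker} satisfies, for large $n$,
\[
\E\hat D=0,\qquad \E\hat D^2\le C'/n,\qquad \cov(\hat D,\err_{XY})\ge c'/n .
\]
Hence $\E(t\hat D-\Delta)^2\le\E\Delta^2-c''/n$ for a small fixed $t>0$.
\end{proposition}

\begin{remark}
Condition (R2) cannot simply be dropped. Let $\gamma<1$ and $\sigma_0=1$. Put $S=\sqrt{n/2}\,\log(|Ze_1|^2/n)$, where $e_1$ is the first coordinate vector, and
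\[
\hat\theta=\theta_0+\big(1+n^{-1/2}\cos\omega S\big)\Sigma_0^{-1/2}e_1 .
\]
Then (R1) holds. Under every $\Omega$, the variable $S$ is a translate of one asymptotically standard normal variable, so $|\E_\Omega\cos\omega S|\le e^{-\omega^2/2}+o(1)$. For large $\omega$ and small $\delta$, the statistic $2n^{-1/2}\cos\omega S$ estimates $\Delta$ with small relative error throughout $\cN_\delta$.
\end{remark}

\begin{remark}\label{rem:noninv}
Suppose an algorithm satisfies (R1) and (R2) but is not a function of the sufficient statistics. Omit the averaging in the definition of $\bar a$, and run the proof with $\int r(OZ)\,dO$ in place of $r$. The conclusion then holds for $\sqrt n\,\Delta-\{r(Z)-\int r(OZ)\,dO\}$. The visible part of the gap is the part caused by the ancillary rotation of the data, which acts as a random seed.
\end{remark}

\section{Which algorithms are regular?}\label{sec:examples}

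Consider
\begin{equation}\label{eq:pls}
\hat\theta=\mathop{\mathrm{argmin}}_{\vartheta\in\R^p}\ \frac12|Y-X\vartheta|^2+\sum_{j=1}^p\rho(\sqrt n\,\vartheta_j),
\end{equation}
where $\rho:\R\to[0,\infty)$ is a fixed convex function with $\rho(0)=0$. This is the usual scaling when $p$ is proportional to $n$.

\begin{theorem}\label{thm:penalty}
Suppose that $\rho$ is strongly convex or that $\gamma<1$. Assume the following.
\begin{itemize}
\item[(i)] The eigenvalues of $\Sigma_0$ and the number $\sigma_0$ lie in $[c,C]$, and $|\theta_0|\le C$.
\item[(ii)] The absolute row sums of $\Sigma_0$ are bounded, and
$\lim_{t\to\infty}\limsup_n\sum_j\theta_{0j}^2\,1\{\sqrt n|\theta_{0j}|>t\}=0$.
\end{itemize}
Then \eqref{eq:pls} is regular and nondegenerate at $\Omega_0$. In particular, under $\Omega_0$, $\var(\err_{XY})$ is of exact order $1/n$ and
\[
\frac{\err_{XY}-\err}{\sqrt{\var(\err_{XY})}}\ \xrightarrow{d}\ N(0,1).
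\]
If $\rho$ is quadratic or zero, condition (ii) is not needed.
\end{theorem}

Condition (ii) allows autoregressive features, for example. It excludes signals whose energy is carried by a vanishing fraction of the coordinates. These conditions are imposed on the reference model only.

For the lasso, the gradient of the prediction error jumps whenever the active set changes, so a bound on second derivatives is unavailable. The following criterion asks only for approximation in mean square.

\begin{lemma}\label{lem:stein}
Assume (R1). Suppose that for every admissible sequence $M$ and every $\eta>0$ there are a constant $C_\eta$ and maps $\Phi_n:\R^{n\times m}\to\R^{n\times m}$, bounded by $C_\eta$ and $C_\eta/\sqrt n$-Lipschitz in Frobenius norm, such that
\[
\limsup_n\E\|\nabla r(MW)-\Phi_n(MW)\|_F^2\le\eta .
\]
Then (R2) holds.
\end{lemma}

To apply it, we show that few coordinates of the fit lie near a kink of the penalty, and that the vectors entering the gradient cannot concentrate on those coordinates. The kinks can then be smoothed at small cost.

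\section{Discussion}

For the algorithms studied here, the training data cannot reliably say whether the model they produced is better or worse than average. The failure that \citet{BHT} found in cross-validation is therefore a limit on information. Avoiding it takes something beyond the training sample, such as exact knowledge of the feature covariance in Proposition~\ref{prop:known}.

Our results are asymptotic and give no rates. They are minimax statements over a neighborhood, and they allow gains on structured submodels. They do not cover the lasso with $\gamma\ge1$, penalties tuned on the data, or classification. The first two would follow by verifying Definition~\ref{def:regular}, with $\cG$ replaced by a suitable invariant set of typical data. Classification needs a substitute for the Wishart prior. It also remains open how much of the gap can be estimated when $\Sigma$ is known.

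\appendix
\section{Proofs}\label{app:proofs}

\subsection{Results on the gap}

\begin{proof}[Proof of Lemma~\ref{lem:operator}]
(a) Since $N\Omega=\sum_iB_i^\top B_i$, the variables $\E[F\mid B_i]$ have equal norms. They are the projections of $F$ onto $L$ mutually orthogonal subspaces. This gives the first inequality, and the second is its adjoint.

(b) The operator $\cK$ is self-adjoint and $0\preceq\cK\preceq I$. It preserves each Hermite degree, because averaging over rotations and conditioning on $B_1$ both do. Let $g_q$ be the component of $g$ of degree $q$. Then $\sum_qq\|g_q\|_2^2=\E\|\nabla g\|_F^2\le C$.

The coefficient tensor of $g_q$ lies in $(\R^n)^{\otimes q}\otimes(\R^m)^{\otimes q}$ and is invariant under the orthogonal group acting on the first factor. It vanishes for odd $q$. For $q=2k$, the invariant subspace of $(\R^n)^{\otimes2k}$ is spanned by the tensors $\prod_{\{i,j\}\in\alpha}1\{x_i=x_j\}$, where $\alpha$ runs over the pairings of $\{1,\dots,2k\}$ \citep{Weyl}. Write $t_\alpha^{(n)}$ for these tensors divided by $n^{k/2}$.

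Let $\iota$ be the inclusion of $(\R^n)^{\otimes 2k}$ in $(\R^N)^{\otimes 2k}$, and let $\Pi$ project the latter space onto its invariant subspace. Then $\cK$ acts on the coefficient tensor as $(\iota^*\Pi\iota)\otimes I$. Two pairings together leave $k$ free indices if they are equal, and at most $k-1$ otherwise. Hence
\[
\langle t_\alpha^{(n)},t_{\alpha'}^{(n)}\rangle=1\{\alpha=\alpha'\}+O(1/n),\qquad
\langle\iota t_\alpha^{(n)},t_{\alpha'}^{(N)}\rangle=L^{-k/2}1\{\alpha=\alpha'\}+O(1/n),
\]
and the first relation also holds with $N$ in place of $n$. The number of pairings is fixed. So $\iota^*\Pi\iota=L^{-k}I+O(1/n)$ in operator norm on the invariant subspace. For every $k_0$ it follows that
\[
\limsup_n\|(I-\cK)^\ell g\|_2^2\le C(1-L^{-k_0})^{2\ell}+C/k_0 .
\]
Let $\ell\to\infty$ and then $k_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Both operations preserve means and do not increase Lipschitz constants. So the members of $\cH$ are centered and uniformly sub-Gaussian.

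Call a sequence \emph{simple} if it is a linear combination, with fixed coefficients, of a fixed number of variables $r(MW)-\E r(MW)$ with $M$ admissible. Simple sequences are asymptotically normal by (R2), since $MW\in\cG$ with probability tending to one. The same holds on their closure $\cH'$ under the seminorm $\limsup_n\|\cdot\|_2$. As $\cH'$ is a linear space, the Cram\'er--Wold device gives joint normality. It remains to show $\cH\subset\cH'$.

An average of vectors of norm at most $C$ in a Hilbert space is within $C/\sqrt k$ of the mean of some $k$ of them, as one sees by sampling them independently. Apply this to the average over $T$ that defines $g$, after discarding the exponentially unlikely inadmissible values. This gives $g\in\cH'$. The same argument shows that $\cH'$ is closed under averaging over orthogonal transformations, because $MO$ is admissible when $M$ is.

Finally, let $V\in\cH'$ depend on finitely many rows. Form $k$ copies of $V$ that share $B_1$ and otherwise use disjoint rows. Each copy belongs to $\cH'$, and their mean is within $\|V\|_2/\sqrt k$ of $\E[V\mid B_1]$. So $\E[V\mid B_1]\in\cH'$.
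\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Average over the prior of Theorem~\ref{thm:main}, and let $\eta\to0$ at the end. Since $G$ is centered and independent of the data, $\|\E[\sqrt n\,\Delta\mid X,Y]\|_2\le\eta$. This gives $n\{\E(\hat\Delta-\Delta)^2-\E\Delta^2\}\ge-\eta^2$, which proves (a).

For (b), $\P(\hat s=\operatorname{sign}G)=1/2$. The signs of $G$ and $\Delta$ differ with probability at most $\P(|G|\le\sqrt\eta)+\eta\le C\sqrt\eta$.

For (c), the prior average of $n$ times the difference of covariances equals
\[
\E\big[\sqrt n(\errhat_1-\errhat_2)(\sqrt n\,\Delta-G)\big].
\]
By the Cauchy--Schwarz inequality this is at most $C\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ols}]
For OLS the map $a(Z)$ does not depend on $(\theta_0,\Sigma_0)$, so it is regular by Theorem~\ref{thm:penalty}. Here $\err=\sigma^2(n-1)/(n-p-1)$. A multiple of the residual sum of squares is thus root-$n$ accurate, and it is independent of $\err_{XY}$. Use it as $\errhat_2$ in Corollary~\ref{cor:main}(c). Then apply \eqref{eq:identity} and the bound $\var(\err_{XY})\ge c\sigma^4/n$ \citep[Theorem 2]{BHT}.
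\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Condition on the eigenvalues. Then $b_j=\tilde\theta_j+\sigma z_j/\sqrt{ns_j}$, where $\tilde\theta$ is uniform on the sphere of radius $|\theta|$ and $z$ is an independent standard normal vector. Also $\err_{XY}=\sigma^2+\sigma^2\sum_jz_j^2/(ns_j)$.

Since $\sum_jc_j=\sum_jc_j/s_j=0$, the conditional mean of $\hat D$ is zero. Its conditional covariance with $\err_{XY}$ is
\[
\frac{2\sigma^4}{n^2}\sum_j\frac{c_j}{s_j^2}=\frac{2\sigma^4}{n^2}\sum_jc_j^2 ,
\]
and its conditional variance is at most $Cn^{-2}(1+s_{\min}^{-2})\sum_jc_j^2$. The average $p^{-1}\sum_jc_j^2$ converges to the squared distance from $s^{-2}$ to the span of $1$ and $s^{-1}$ under the Marchenko--Pastur law, which is positive. Every fixed moment of $1/s_{\min}$ is bounded for large $n$, because $\gamma<1$. Taking expectations proves the claims.
\end{proof}

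\subsection{Results on regularity}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $V$ be a fixed linear combination of the centered variables $r(M_lW)$, and let $W'$ be an independent copy of $W$. The Gaussian covariance identity gives $\E[Ve^{iuV}]=iu\,\E[\Lambda e^{iuV}]$, where
\[
\Lambda=\int_0^1\big\langle\nabla V(W),\ \nabla V(tW+\sqrt{1-t^2}\,W')\big\rangle\,dt,\qquad\E\Lambda=\var V .
\]
Replace each $\nabla r$ by its approximation. For $\eta\le1$ this changes $\Lambda$ by at most $C\sqrt\eta+o(1)$ in $L^1$. The new variable is an $O(n^{-1/2})$-Lipschitz function of $(W,W')$, so its variance tends to zero. Hence $\E|\Lambda-\var V|\to0$. The characteristic function $\chi$ of $V$ therefore satisfies $\chi'(u)=-u\,\var(V)\chi(u)+o(1)$, uniformly on compact sets. This proves asymptotic normality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
We drop the subscript $0$ and take $\delta_0=1/4$. Let $\mu\ge0$ be the modulus of strong convexity of $\rho$. Let $\epsilon$ be the last column of $Z$, and put
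\[
A=X/\sqrt n,\quad \beta=\sqrt n\,\theta,\quad \hat\beta=\sqrt n\,\hat\theta,\quad h=\hat\beta-\beta,\quad \psi=Y-A\hat\beta=\sigma\epsilon-Ah .
\]
On $\cG$ we have $r=\sqrt n\,\sigma^2+h^\top\Sigma h/\sqrt n$.

\paragraph{Step 1: the Lipschitz property.}
As a function of $\hat\beta$, the objective is strongly convex with modulus $\mu+\lambda_{\min}(A^\top A)$, which is at least $c$ on $\cG$. Comparison with the value at zero gives $|\hat\beta|^2\le|Y|^2/(\mu+\lambda_{\min}(A^\top A))$. This proves the moment bound in (R1), and it gives $|h|,|\psi|\le C\sqrt n$ on $\cG$.

If $Z$ is replaced by $Z'\in\cG$, the gradient of the quadratic term at $\hat\beta$ changes by at most $C\|Z-Z'\|$. By strong convexity, $h$ and $\psi$ change by at most $C\|Z-Z'\|$ as well. This proves (R1).

From now on let $Z=MW$ with $M$ admissible. We may write $Z=TZ^\circ$, where $T=(MM^\top)^{1/2}$ is deterministic and $Z^\circ$ is standard Gaussian. Note that $A$ and $\epsilon$ are independent. All constants are uniform in $T$.

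\paragraph{Step 2: the gradient.}
Fix $s>0$ so small that $Q=I-sA^\top A\succeq0$ on $\cG$. Let $f$ be the proximal map of $s\rho$. It is nondecreasing and $(1+s\mu)^{-1}$-Lipschitz. The optimality condition reads
\[
\hat\beta=f(u),\qquad u=\hat\beta+sA^\top\psi,
\]
with $f$ applied to each coordinate. Fix a Borel version of $f'$ with values in $[0,(1+s\mu)^{-1}]$, and let $D=\mathrm{diag}(f'(u_j))$. On $\cG$ we have $\|DQ\|\le\|Q\|/(1+s\mu)\le1-c$.

The chain rule for a Lipschitz function of one variable holds almost everywhere, and it holds almost everywhere along each line. It gives
\[
dh=D\,du,\qquad du=Q\,dh+s\zeta,\qquad \zeta=dA^\top\psi+A^\top(\sigma\,d\epsilon-dA\,h).
\]
Solving these equations,
\begin{equation}\label{eq:diff}
dh=J\zeta,\qquad du=(sI+QJ)\zeta,\qquad J=s\sum_{k\ge0}(DQ)^kD .
\end{equation}
The matrices $(DQ)^kD$ and $Q(DQ)^k$ are symmetric and positive semidefinite. Hence $J\succeq sD$ and $(QJ)_{jj}\ge0$. When $D$ is invertible, $J=(A^\top A+(D^{-1}-I)/s)^{-1}$. By continuity, $J\preceq(A^\top A+\mu I)^{-1}$ in all cases.

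Put $w=J\Sigma h$. Almost everywhere on $\cG$,
\begin{equation}\label{eq:grad}
\nabla r=\Big[\ \frac2n(\psi w^\top-Awh^\top)\Sigma^{1/2},\ \ \frac{2\sigma}{\sqrt n}Aw\ \Big].
\end{equation}

\paragraph{Step 3: few coordinates lie near a kink.}
We first show that
\begin{equation}\label{eq:kappa}
c\le\epsilon^\top\psi/n\le C\qquad\text{with probability tending to one.}
\end{equation}
Fix a typical $A$. The Jacobian of $\psi$ in $\epsilon$ is $\sigma(I-AJA^\top)$. It is positive semidefinite with trace at least $cn$, by the upper bound on $J$ when $\mu>0$, and by rank when $\gamma<1$. Gaussian integration by parts gives $\E[\epsilon^\top\psi\mid A]=\sigma\E[\tr\,T^2(I-AJA^\top)\mid A]\ge cn$. The Poincar\'e inequality gives conditional variance $O(n)$. This proves the lower bound, and the upper bound holds on $\cG$.

Let $e_j$ be the coordinate vectors of $\R^p$. Take either $g_j=e_j$ for all $j$, or $g_j=\Sigma e_j$ for all $j$. Let $Z^{j,t}$ be the data obtained by replacing $A$ with $A+t\epsilon g_j^\top/n$ and keeping $\epsilon$, for $|t|\le R$ with $R$ fixed. Given a typical $\epsilon$, this shifts $Z^\circ$ by a matrix of Frobenius norm at most $CR$. The likelihood ratios in both directions have bounded second moments. By the Cauchy--Schwarz and Jensen inequalities, for any measurable sets $E_j$, each of the two numbers
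\begin{equation}\label{eq:compare}
\avg_j\P(Z\in E_j)\qquad\text{and}\qquad\avg_j\frac1{2R}\int_{-R}^R\P(Z^{j,t}\in E_j)\,dt
\end{equation}
is at most $C_R$ times the square root of the other, plus $o(1)$. Here $\avg_j$ is the average over $j\le p$.

With probability tending to one, all these paths stay in $\cG$, and $h$ and $\psi$ move by $O(1)$ along them. Since $\sum_j(g_j^\top h)^2\le Cn$, all but $O(\sqrt n)$ indices satisfy $|g_j^\top h|\le n^{1/4}$. Along the path of such an index,
\begin{equation}\label{eq:path}
\zeta=\Big(\frac{\epsilon^\top\psi}{n}\,g_j-\frac{g_j^\top h}{n}A^\top\epsilon\Big)dt=\big(\kappa\,g_j+o(1)\big)\,dt,\qquad c\le\kappa\le C,
\end{equation}
where the remainder is small in Euclidean norm.

Take $g_j=e_j$. By \eqref{eq:diff}, $c\le du_j/dt\le C$, with constants that do not depend on $R$. The time that $u_j$ spends in a Borel set $E$ is then at most $\mathrm{Leb}(E)/c$. Using \eqref{eq:compare} with $R=1$,
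\begin{equation}\label{eq:anti}
\avg_j\P(u_j\in E)\le C\,\mathrm{Leb}(E)^{1/2}+o(1).
\end{equation}
Conversely, let $E$ be a fixed bounded set of positive measure. At least half of the $u_j$ are bounded by a constant, and for large $R$ their paths sweep through $E$ at bounded speed. The other direction of \eqref{eq:compare} gives
\begin{equation}\label{eq:positive}
\liminf_n\ \avg_j\P(u_j\in E)>0 .
\end{equation}

\paragraph{Step 4: a class of vectors with no large coordinates.}
Let $\cC$ be the smallest class of sequences of functions of $Z$, with values in $\R^p$, such that:
\begin{itemize}
\item it contains $A^\top\epsilon$ and all deterministic vectors with bounded entries;
\item it is closed under multiplication by $A^\top A$ and by $\Sigma$;
\item it is closed under applying a fixed Lipschitz function coordinatewise to finitely many members.
\end{itemize}
By induction, each $v\in\cC$ satisfies $|v|\le C\sqrt n$ and $|v(Z)-v(Z')|\le C\|Z-Z'\|$ on $\cG$. We claim that its coordinates have bounded moments of every order, uniformly in $j$.

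The vector $\alpha_j=A\Sigma^{-1}e_j$ has law $N(0,(\Sigma^{-1})_{jj}T^2/n)$. It is independent of $\epsilon$ and of all columns of $A$ except the $j$th. Let $\alpha_j'$ be an independent copy, and put
\[
A^{(j)}=A+(\alpha_j'-\alpha_j)e_j^\top/(\Sigma^{-1})_{jj}.
\]
Then $(A^{(j)},\epsilon)$ has the law of $(A,\epsilon)$ and is independent of $\alpha_j$. A superscript $(j)$ denotes a quantity computed from these data. We prove by induction that $v_j$ and $|v-v^{(j)}|$ both have bounded moments of every order, uniformly in $j$.

This is immediate for deterministic vectors and for Lipschitz maps. For multiplication by $\Sigma$ it follows from the bound on the row sums. It remains to treat $A^\top q$, where $q=\epsilon$, or $q=Av$ with $v$ satisfying the claim. Note that $\|A\|$, $|\alpha_j|$ and $|q|/\sqrt n$ have bounded moments. So does $|q-q^{(j)}|$, since it is zero in the first case, and in the second case it is at most
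\[
\|A\|\,|v-v^{(j)}|+C|\alpha_j-\alpha_j'|\,|v_j^{(j)}| .
\]
Now $\alpha_j^\top q=\alpha_j^\top q^{(j)}+\alpha_j^\top(q-q^{(j)})$. The first term is conditionally Gaussian with variance at most $C|q^{(j)}|^2/n$. Hence $\alpha_j^\top q$ has bounded moments, and so does $(A^\top q)_j=\sum_k\Sigma_{jk}\alpha_k^\top q$. Finally,
\[
|A^\top q-A^{(j)\top}q^{(j)}|\le\|A^{(j)}\|\,|q-q^{(j)}|+C|\alpha_j^\top q|+C|\alpha_j'^\top q| ,
\]
and $\alpha_j'$ is independent of $q$. This completes the induction.

\paragraph{Step 5: approximating the gradient.}
Let $\bar\cC$ be the closure of $\cC$ under the seminorm $\limsup_n(\E[|v|^21_\cG]/n)^{1/2}$. It is closed under the same operations. By Step 4, clipping the coordinates of a member of $\bar\cC$ at a large constant changes it little in this seminorm.

Condition (ii) gives $\beta\in\bar\cC$, and hence $A^\top Y\in\bar\cC$. On $\cG$, the map $x\mapsto f(Qx+sA^\top Y)$ is a contraction with factor at most $1-c$ and fixed point $\hat\beta$. Its iterates from zero belong to $\bar\cC$. Therefore $\hat\beta$, $h$ and $u$ belong to $\bar\cC$.

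Next, $v\in\bar\cC$ implies $Dv\in\bar\cC$. By clipping, it suffices to treat $v$ with bounded coordinates. Choose $t$ so that $\avg_j\P(|u_j|>t)$ is small. Choose a Lipschitz function $\chi:\R\to[0,1]$ close to $f'$ in $L^1[-t,t]$. By \eqref{eq:anti}, the limit superior of $\avg_j\E|\chi(u_j)-f'(u_j)|^2$ is then as small as we like. The vector with coordinates $\chi(u_j)v_j$ belongs to $\bar\cC$ and approximates $Dv$.

The series for $J$ converges geometrically on $\cG$, so $w=J\Sigma h\in\bar\cC$. Replace $w$ in \eqref{eq:grad} by an approximation from $\cC$. The resulting map $\Phi$ approximates $\nabla r$ in mean square on $\cG$, where it satisfies
\begin{equation}\label{eq:Phi}
\|\Phi(Z)\|_F\le C_\eta,\qquad\|\Phi(Z)-\Phi(Z')\|_F\le C_\eta\|Z-Z'\|/\sqrt n .
\end{equation}
Extend $\Phi$ by Kirszbraun's theorem in Frobenius norm, and project onto a ball. Lemma~\ref{lem:stein} now gives (R2).

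If $\rho$ is quadratic or zero, then $D$ is constant, and $\nabla r$ itself satisfies \eqref{eq:Phi}. Step 4 and condition (ii) are then unnecessary.

\paragraph{Step 6: nondegeneracy.}
Suppose that $V(Z^\circ)=r(TZ^\circ)$ has variance tending to zero along a subsequence. Let $Z_t^\circ$ be a copy of $Z^\circ$ with entrywise correlation $t\in(0,1)$, and let $V_k$ be the Hermite components of $V$. Then
\[
\E\langle\nabla V(Z^\circ),\nabla V(Z_t^\circ)\rangle=\sum_{k\ge1}kt^{k-1}\|V_k\|_2^2\le C_t\,\var V\to0 .
\]
Since $\E\|Z^\circ-Z_t^\circ\|^2\le C(1-t)n$, the approximation \eqref{eq:Phi} gives
\[
\E\|\nabla V(Z^\circ)-\nabla V(Z_t^\circ)\|_F^2\le C\eta+C_\eta(1-t)+o(1).
\]
Letting $t\to1$ and then $\eta\to0$ shows that $\E\|\nabla r\|_F^2\to0$. By \eqref{eq:grad}, $|Aw|=o(\sqrt n)$ and $|\psi||w|=o(n)$ in probability. By \eqref{eq:kappa}, $|\psi|\ge c\sqrt n$. Since $sD\Sigma h=(I-DQ)w$, we conclude that
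\begin{equation}\label{eq:contra}
|D\Sigma h|=o(\sqrt n)\quad\text{in probability.}
\end{equation}

The proximal map of a finite convex function is not constant. So \eqref{eq:positive} gives $t_1,c_1>0$ with $\avg_j\P(D_{jj}\ge t_1)\ge c_1$ for large $n$. Now use the paths with $g_j=\Sigma e_j$ and $R=1$. By \eqref{eq:diff}, \eqref{eq:path} and $J\succeq sD$,
\[
\frac{d}{dt}(\Sigma h)_j=\kappa\,g_j^\top Jg_j+o(1)\ge cD_{jj}-o(1).
\]
The time during which both $D_{jj}\ge t_1$ and $|(\Sigma h)_j|\le t_2$ is therefore at most $Ct_2/t_1+o(1)$. By \eqref{eq:compare}, for small $t_2>0$ and large $n$,
\[
\avg_j\P\big(D_{jj}\ge t_1,\ |(\Sigma h)_j|>t_2\big)\ge c_1/2 .
\]
This contradicts \eqref{eq:contra}, so the algorithm is nondegenerate.

Under $\Omega_0$ we have $\sqrt n\,\err_{XY}=r+o(1)$ in $L^2$, and $r$ is uniformly sub-Gaussian about its mean. The variance bounds and the central limit theorem follow.
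\end{proof}

\begin{thebibliography}{99}

\bibitem[Araki and Yamagami(1981)]{AY} Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Communications in Mathematical Physics}, 81.

\bibitem[Bates et~al.(2021)]{BHT} Bates, S., Hastie, T., and Tibshirani, R. (2021). Cross-validation: what does it estimate and how well does it do it? arXiv:2104.00673.

\bibitem[Bayati and Montanari(2012)]{BM} Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Transactions on Information Theory}, 58.

\bibitem[Bellec and Zhang(2021)]{BZ} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49.

\bibitem[Celentano et~al.(2023)]{CMW} Celentano, M., Montanari, A., and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Annals of Statistics}, 51.

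\bibitem[Chatterjee(2009)]{Chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143.

\bibitem[El~Karoui(2018)]{ElKaroui} El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields}, 170.

\bibitem[Fourdrinier and Wells(2012)]{FW} Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. \emph{Statistical Science}, 27.

\bibitem[H\'ajek(1972)]{Hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium}, 1.

\bibitem[Hall and Johnstone(1992)]{HJ} Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. \emph{Journal of the Royal Statistical Society, Series B}, 54.

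\bibitem[Hastie et~al.(2009)]{ESL} Hastie, T., Tibshirani, R., and Friedman, J. (2009). \emph{The Elements of Statistical Learning}, second edition. Springer.

\bibitem[Johnstone(1988)]{Johnstone} Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}. Springer.

\bibitem[Koltchinskii(2021)]{Koltchinskii} Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{Journal of the European Mathematical Society}, 23.

\bibitem[Landweber(1951)]{Landweber} Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. \emph{American Journal of Mathematics}, 73.

\bibitem[Li et~al.(2021)]{LXW} Li, Z., Xie, C., and Wang, Q. (2021). Asymptotic normality and confidence intervals for prediction risk of the min-norm least squares estimator. \emph{International Conference on Machine Learning}.

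\bibitem[Luo and Barber(2024)]{LB} Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

\bibitem[Park and Lee(2026)]{Park} Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

\bibitem[Pintelas(2027)]{Pintelas} Pintelas, E. (2027). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

\bibitem[Weyl(1939)]{Weyl} Weyl, H. (1939). \emph{The Classical Groups}. Princeton University Press.

\bibitem[Zhang(1995)]{Zhang} Zhang, P. (1995). Assessing prediction error in non-parametric regression. \emph{Scandinavian Journal of Statistics}, 22.

\bibitem[Zou et~al.(2026)]{Zou} Zou, H., Rahnama Rad, K., and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.

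\end{thebibliography}
\end{document}
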